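\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\DN}{\mathcal{D}_N}
\newcommand{\Pcal}{P^{\mathrm{cal}}}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}

\title{A Short Proof of Conditional Coverage for\\
Conformal Prediction under Data Heterogeneity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weighted Conformal Prediction (CP) can be calibrated on independent observations that all have different distributions. Plassier et al.\ (2024) gave a two-sided, high-probability bound on its conditional miscoverage rate when the weights are sub-Gaussian. Their argument passes through a weighted Dvoretzky--Kiefer--Wolfowitz inequality. We give a self-contained proof of about one page, with better constants and no uniform convergence. It evaluates one monotone sum at two deterministic thresholds. This device was recently applied by Pournaderi (2026) to identically distributed data, with two-sided bounds when the weights are bounded and the test point receives no weight. One short chain of inequalities handles unbounded weights, and Markov's inequality handles the weight of the test point. The same argument gives the bias theorem of Plassier et al.\ without its logarithmic factor.
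\end{abstract}

\section{Introduction}
\label{sec:introduction}

Conformal Prediction (CP) uses a calibration sample $\DN=\{(X_k,Y_k)\}_{k=1}^N$ to turn a trained model into prediction sets $\mathcal{C}_\alpha(x)$, which should miss the true label with probability about $\alpha\in(0,1)$. Calibration is usually done once, so the error that a user sees is the \emph{conditional miscoverage rate}
\begin{equation}\label{eq:miscoverage}
  \alpha(\DN)=\prob\bigl(Y_{N+1}\notin\mathcal{C}_\alpha(X_{N+1})\mid\DN\bigr).
\end{equation}
For i.i.d.\ data with continuous scores, split CP keeps this rate within $\mathrm{O}_{\prob}(N^{-1/2})$ of $\alpha$ \citep{vovk2012}.

\citet{plassier2024} extend this guarantee to independent data with different distributions. They weight each point by the density of the test distribution with respect to the average calibration distribution. Their main theorem bounds $\alpha(\DN)-\alpha$ from both sides. Its proof controls a weighted empirical distribution function at all thresholds simultaneously, and uses six auxiliary results to do so.

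For i.i.d.\ calibration data with bounded weights, \citet{pournaderi2026sharp} showed that one fixed threshold per side is enough. His results do not give the theorem above. In that theorem the data are heterogeneous, the weights may be unbounded, and the test point has its own weight. The last feature makes the cutoff depend on the test point, and he notes that his over-coverage bounds do not transfer to such sets.

This paper shows that each of these features costs only a line or two. The contributions are as follows.
\begin{itemize}
  \item We prove the main theorem of \citet{plassier2024}, in a stronger form, by a short elementary argument. The statement is in Section~\ref{sec:approach} and the entire proof is in Appendix~\ref{sec:proof-coverage}.
  \item We deduce their bias theorem from the same argument, with a smaller bound; see Appendix~\ref{sec:proof-bias}.
\end{itemize}

\section{Coverage of Weighted Prediction Sets under Data Heterogeneity}
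\label{sec:approach}

Let $Z_k=(X_k,Y_k)\sim P^k$, $k\in[N+1]$, be independent elements of $\mathcal{X}\times\mathcal{Y}$. The first $N$ form $\DN$, and $Z_{N+1}$ is the test point. Fix a measurable score function $V$ and write $V_k=V(Z_k)$. Throughout, $P^{N+1}$ is absolutely continuous with respect to $\Pcal=N^{-1}\sum_{k=1}^N P^k$, and
\[
  \lambda=\frac{\rmd P^{N+1}}{\rmd\Pcal},\qquad \lambda_k=\lambda(Z_k).
\]

\subsection{Basics of the Weighted Procedure}

The prediction set of \citet{plassier2024} is
\begin{equation}\label{eq:set}
  \mathcal{C}_\alpha(x)=\bigl\{y\in\mathcal{Y}\colon V(x,y)\le Q_{1-\alpha}(\mu_{(x,y)})\bigr\},
  \qquad
  \mu_z=\frac{\lambda(z)\,\delta_\infty+\sum_{k=1}^N\lambda_k\,\delta_{V_k}}{\lambda(z)+\sum_{k=1}^N\lambda_k}.
\end{equation}
Here $\delta_v$ is a unit mass at $v$, and $Q_\beta(\mu)=\inf\{v\in\R\colon\mu((-\infty,v])\ge\beta\}$ with $\inf\emptyset=\infty$. The denominator is positive at the test point, since $\lambda_{N+1}>0$ almost surely.

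A centered variable $\xi$ is \emph{sub-Gaussian with parameter $\sigma$} if $\E\rme^{\theta\xi}\le\rme^{\theta^2\sigma^2/2}$ for all $\theta\in\R$. Expanding at $\theta=0$ shows that $\var\xi\le\sigma^2$. We say that there are \emph{no ties} if $V_1,\dots,V_{N+1}$ are almost surely finite and distinct.

\subsection{Conditional Coverage and Bias}

\paragraph{Theoretical guarantees.}
The first result has the hypotheses of \citet[Theorem~2.1]{plassier2024}. Their conclusion is~\eqref{eq:original}, with one misprint corrected as explained below.

\begin{theorem}\label{thm:coverage}
Suppose that there are no ties and that $\lambda_k-\E\lambda_k$ is sub-Gaussian with parameter $\sigma_k$ for each $k\in[N]$. Put
\[
  s=\frac1N\Bigl(\sum_{k=1}^N\bigl(\sigma_k^2+(\E\lambda_k)^2\bigr)\Bigr)^{1/2}.
\]
Then, for every $t>0$,
\begin{equation}\label{eq:tails}
  \prob\bigl(\alpha(\DN)>\alpha+t\bigr)\le\rme^{-t^2/(4s^2)},
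  \qquad
  \prob\bigl(\alpha(\DN)<\alpha-t-2s\bigr)\le\rme^{-t^2/(4s^2)}.
\end{equation}
Consequently, for every $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}\label{eq:two-sided}
  |\alpha(\DN)-\alpha|<s\sqrt{8\log(6/\delta)},
\end{equation}
and in particular
\begin{equation}\label{eq:original}
  -\frac{\tau_{N,\delta}+3N^{-1}\E\lambda_{N+1}}{1+N^{-1}\E\lambda_{N+1}}
  <\alpha(\DN)-\alpha
  <\tau_{N,\delta}+\sup_{v\in\R}\prob(V_{N+1}=v),
\end{equation}
where $\tau_{N,\delta}=N^{-1}\sqrt{8\log(6/\delta)\sum_{k=1}^N(4\sigma_k^2+(\E\lambda_k)^2)}$.
\end{theorem}

Compared with~\eqref{eq:original}, the bound~\eqref{eq:two-sided} has $\sigma_k^2$ in place of $4\sigma_k^2$ and no correction terms. The next result comes from running the same proof with Chebyshev's inequality.

\begin{theorem}\label{thm:bias}
Suppose that there are no ties and that $\rho=(\E\lambda_{N+1}/N)^{1/2}$ is finite. Then
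\[
  -4\rho\le\E[\alpha(\DN)]-\alpha\le2\rho.
\]
Let $Z\sim\Pcal$. If there are no ties and $\lambda(Z)\ind{V(Z)<v}$, once centered, is sub-Gaussian with parameter $\sigma$ for every $v\in\R$, then $|\E[\alpha(\DN)]-\alpha|\le12\sigma/\sqrt N$.
\end{theorem}

Under the latter hypotheses, \citet[Theorem~2.2]{plassier2024} give the larger bound $19\sigma\sqrt{\log(4N)/N}+18\,\E[\lambda_{N+1}^2]/N$.

\paragraph{A misprint in the original statement.}
The original theorem prints $\log\frac1{6\delta}$ where we have $\log\frac6\delta$. Its proof bounds the failure probability of each side by $3\gamma$, at a radius containing $\log(1/\gamma)$. Thus $\gamma=\delta/6$, and $\log\frac6\delta$ is what is meant. The printed radius is not a real number when $\delta>1/6$. The following proposition, proved in Appendix~\ref{sec:proof-printed}, shows that a correction is needed even where that radius is real, and that our argument reaches the printed radius for small $\delta$.

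\begin{proposition}\label{prop:printed}
Replace $\log\frac6\delta$ by $\log\frac1{6\delta}$ in $\tau_{N,\delta}$. Under the hypotheses of Theorem~\ref{thm:coverage}, the assertion that~\eqref{eq:original} holds with probability at least $1-\delta$ is then false in general for $\delta=1/6$, and true for every $\delta\le1/100$.
\end{proposition}

\paragraph{Sketch of Proof.}
The proof of Theorem~\ref{thm:coverage} uses a single random function,
\begin{equation}\label{eq:S}
  S(v)=\frac1N\sum_{k=1}^N\lambda_k\bigl(\alpha-\ind{V_k\ge v}\bigr),\qquad v\in\R.
\end{equation}
It is nondecreasing, and its mean is $\alpha-\prob(V_{N+1}\ge v)$. The test point is missed exactly when $S(V_{N+1})\ge W$, where $W=(1-\alpha)\lambda_{N+1}/N$. Hence, if $S(v)<0$ at one threshold $v$, every test point with a smaller score is covered. If $S(v)>s$, every test point with a larger score is missed unless $W>s$, and Markov's inequality gives $\prob(W>s)\le s$. It remains to show that $S(v)$ is close to its mean at two fixed values of $v$. This holds because the terms of the sum are independent and dominated by the $\lambda_k$.

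\section{Related Work}
\label{sec:related}

Coverage conditional on the calibration sample was studied for i.i.d.\ data by \citet{vovk2012}, \citet{bian2023} and \citet{duchi2025}. Likelihood-ratio weights were brought to CP by \citet{tibshirani2019}, and \citet{lei2021} used moments of the weights to bound marginal over-coverage. Weighting by the ratio to a mixture is known in importance sampling as the balance heuristic \citep{veach1995}. Under covariate shift with i.i.d.\ calibration data, \citet{pournaderi2026training} bound conditional under-coverage through weighted Dvoretzky--Kiefer--Wolfowitz (DKW) inequalities. \citet{wang2026} use the same tool to obtain two-sided bounds for clipped weights.

The only earlier argument we know for the full statement~\eqref{eq:original} is that of \citet[Appendices~A and~B]{plassier2024}. It reduces miscoverage to two suprema and replaces the normalized weights by two different families of independent weights. It bounds both replacement errors, and then proves a weighted DKW inequality by Rademacher symmetrization and a reflection argument. None of these steps occurs here. We keep the change of measure~\eqref{eq:change} and the idea of bounding $\E\cosh(\theta\lambda_k)$ by sub-Gaussianity. Our treatment of the test weight also repairs a step: in the second half of their Lemma~A.4, the difference $\tilde q_k-p_k^z$ is expanded with the wrong sign, which lets $\lambda(z)$ be discarded.

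The closest work is \citet[Section~3]{pournaderi2026sharp}. The idea of clearing the denominator and evaluating the sum~\eqref{eq:S} at a population quantile appears there, and is not ours. He traces its unweighted form to \citet{vovk2012} and \citet{duchi2025}. He then applies the inequalities of Hoeffding and Bernstein to bounded i.i.d.\ summands. For unbounded weights he bounds under-coverage either by Chebyshev's inequality, as we do in Appendix~\ref{sec:proof-bias}, or by a truncation with two free parameters and an additional failure term. His over-coverage bound is for the set without the mass at $\infty$. We add two ingredients. The chain~\eqref{eq:cosh}, a variant of the usual comparison of a variable with an independent copy, gives Gaussian tails on both sides without truncation. The Markov bound~\eqref{eq:markov} gives the over-coverage bound for the set~\eqref{eq:set} itself.

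\section{Conclusion}
\label{sec:conclusion}

The coverage guarantees for weighted CP on heterogeneous data do not require uniform convergence. Heterogeneity enters through one change of measure, the tails of the weights through one moment generating function, and the test weight through its mean. Any other tail bound for the single sum $S(v)$ can be substituted without changing the rest of the proof.

\appendix

\section{Proof of Theorem~\ref{thm:coverage}}
\label{sec:proof-coverage}

Let $S$ be the nondecreasing function~\eqref{eq:S}, and set
\[
  T(v)=\prob(V_{N+1}\ge v),\qquad W=(1-\alpha)\lambda_{N+1}/N\ge0.
\]
An atom of $V_{N+1}$ would be an atom of some $V_k$, $k\in[N]$, because $P^{N+1}\ll\Pcal$. By independence it would produce a tie with positive probability. So $T$ is continuous and takes every value in $(0,1)$.

The test point is missed exactly when the finitely supported measure $\mu_{Z_{N+1}}$ gives mass at least $1-\alpha$ to $(-\infty,V_{N+1})$. Clearing the denominator in~\eqref{eq:set}, we get
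\begin{equation}\label{eq:miss}
  \alpha(\DN)=\prob\bigl(S(V_{N+1})\ge W\mid\DN\bigr).
\end{equation}
For measurable $g\ge0$, the definition of $\lambda$ gives
\begin{equation}\label{eq:change}
  \frac1N\sum_{k=1}^N\E[\lambda_k\,g(Z_k)]=\int\lambda g\,\rmd\Pcal=\E\,g(Z_{N+1}).
\end{equation}
The choices $g=1$, $g=\ind{V\ge v}$ and $g=\lambda$ show that $s>0$ and that
\begin{equation}\label{eq:means}
  \E S(v)=\alpha-T(v),
  \qquad
  \E W\le\frac{\E\lambda_{N+1}}N=\frac1{N^2}\sum_{k=1}^N\E[\lambda_k^2]\le s^2.
\end{equation}

\paragraph{Part 1: concentration at a fixed threshold.}
If $|\xi|\le\lambda_k$ and $\theta\in\R$, then
\begin{equation}\label{eq:cosh}
\begin{aligned}
  \E\rme^{\theta(\xi-\E\xi)}
  &\le\E\rme^{\theta\xi}\,\E\rme^{-\theta\xi}
  \le(\E\cosh\theta\xi)^2
  \le(\E\cosh\theta\lambda_k)^2\\
  &\le\rme^{\theta^2\sigma_k^2}\cosh^2(\theta\,\E\lambda_k)
  \le\rme^{\theta^2(\sigma_k^2+(\E\lambda_k)^2)}.
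\end{aligned}
\end{equation}
The five steps use, in order, Jensen's inequality, $ab\le(\frac{a+b}2)^2$, $|\xi|\le\lambda_k$, sub-Gaussianity, and $\cosh x\le\rme^{x^2/2}$. Apply~\eqref{eq:cosh}, with $\theta/N$ in place of $\theta$, to the independent variables $\lambda_k(\alpha-\ind{V_k\ge v})$. The product of the bounds is $\E\rme^{\theta(S(v)-\E S(v))}\le\rme^{\theta^2s^2}$. Markov's inequality with $\theta=\pm t/(2s^2)$ now gives, for either sign,
\begin{equation}\label{eq:chernoff}
  \prob\bigl(\pm(S(v)-\E S(v))\ge t\bigr)\le\varepsilon(t):=\rme^{-t^2/(4s^2)}.
\end{equation}

\paragraph{Part 2: the upper bound.}
We may assume $\alpha+t<1$, since $\alpha(\DN)\le1$. Choose $v$ with $T(v)=\alpha+t$. Then $\E S(v)=-t$, so $S(v)<0$ with probability at least $1-\varepsilon(t)$. On this event, $S(V_{N+1})\ge W$ forces $V_{N+1}>v$. Since $Z_{N+1}$ is independent of $\DN$, \eqref{eq:miss} yields $\alpha(\DN)\le T(v)=\alpha+t$.

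\paragraph{Part 3: the lower bound.}
We may assume $\alpha-t-s>0$, since $\alpha(\DN)\ge0$. Choose $v$ with $T(v)=\alpha-t-s$. Then $\E S(v)=t+s$, so $S(v)>s$ with probability at least $1-\varepsilon(t)$. On this event, $S(V_{N+1})\ge W$ whenever $V_{N+1}\ge v$ and $W\le s$. By~\eqref{eq:miss}, Markov's inequality and~\eqref{eq:means},
\begin{equation}\label{eq:markov}
  \alpha(\DN)\ge T(v)-\prob(W>s)\ge T(v)-\E W/s\ge\alpha-t-2s.
\end{equation}
This proves~\eqref{eq:tails}.

\paragraph{Part 4: the constants.}
Take $L=\log(2/\delta)$ and $t=2s\sqrt L$, so that $\varepsilon(t)=\delta/2$. With probability at least $1-\delta$,
\[
  |\alpha(\DN)-\alpha|\le2s(\sqrt L+1)\le s\sqrt{8(L+1)}<s\sqrt{8\log(6/\delta)}\le\tau_{N,\delta},
\]
where the strict inequality is $\rme<3$. This gives~\eqref{eq:two-sided} and the right half of~\eqref{eq:original}. The fraction on the left of~\eqref{eq:original} is a convex combination of $\tau_{N,\delta}$ and $3$. Both exceed $|\alpha(\DN)-\alpha|$, so the left half holds too. \qed

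\section{Proof of Theorem~\ref{thm:bias}}
\label{sec:proof-bias}

Parts~2 and~3 above use sub-Gaussianity only through the tail bound~\eqref{eq:chernoff} and the inequality $\E W\le s^2$. By~\eqref{eq:change} with $g=\lambda$, we have $\var S(v)\le N^{-2}\sum_{k=1}^N\E[\lambda_k^2]=\rho^2$, and also $\E W\le\rho^2$. By Chebyshev's inequality, both parts therefore apply with $\rho$ in place of $s$ and with $\varepsilon(t)=\min(1,\rho^2/t^2)$. Since $\int_0^\infty\varepsilon(t)\,\rmd t=2\rho$,
\[
  \E\bigl(\alpha(\DN)-\alpha\bigr)_+\le2\rho,
  \qquad
  \E\bigl(\alpha-\alpha(\DN)-2\rho\bigr)_+\le2\rho.
\]
This proves the first claim.

For the second claim, put $\xi_v=\lambda(Z)\ind{V(Z)<v}$, so that $\var\xi_v\le\sigma^2$ and $\E\xi_v=1-T(v)$. Monotone convergence as $v\to\infty$ gives $\var\lambda(Z)\le\sigma^2$. Now choose $v$ with $T(v)=1/2$. From $\xi_v\lambda(Z)=\xi_v^2$, $\E\lambda(Z)=1$ and the Cauchy--Schwarz inequality,
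\[
  \tfrac14=\var\xi_v-\cov(\xi_v,\lambda(Z))\le2\sigma^2.
\]
Hence $\E\lambda_{N+1}=\E[\lambda(Z)^2]\le1+\sigma^2\le9\sigma^2$, and $4\rho\le12\sigma/\sqrt N$. \qed

\section{Proof of Proposition~\ref{prop:printed}}
\label{sec:proof-printed}

Neither theorem depends on this appendix.

\paragraph{Part 1: failure at $\delta=1/6$.}
Take $N=1$, $\alpha=1/2$ and $P^1=P^2$, with scores uniform on $[0,1]$. Then $\lambda\equiv1$, the cutoff in~\eqref{eq:set} is $V_1$, and $\alpha(\DN)=1-V_1$. The printed radius is $0$, so~\eqref{eq:original} requires $V_1>1/2$. This event has probability $1/2<5/6$.

\paragraph{Part 2: validity for $\delta\le1/100$.}
It suffices to sharpen the constant in~\eqref{eq:chernoff}. With $m_k=\E\lambda_k$ and $\eta_k=\frac12-\ind{V_k\ge v}\in\{\pm\frac12\}$, write
\[
  \lambda_k\bigl(\alpha-\ind{V_k\ge v}\bigr)=(\alpha-\tfrac12)\lambda_k+m_k\eta_k+(\lambda_k-m_k)\eta_k.
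\]
After centering, the three terms are sub-Gaussian with parameters $\sigma_k/2$, $m_k/2$ and $\sigma_k/\sqrt2$. For the first term this is the hypothesis. For the second it is the lemma of \citet{hoeffding1963}: a centered variable confined to an interval of length $\ell$ is sub-Gaussian with parameter $\ell/2$. For the third, the first two steps of~\eqref{eq:cosh} bound the moment generating function by $(\E\cosh(\theta(\lambda_k-m_k)/2))^2\le\rme^{\theta^2\sigma_k^2/4}$.

Sub-Gaussian parameters add under sums, by H\"older's inequality. By Cauchy--Schwarz,
\[
  \Bigl(\frac{m_k}2+\frac{1+\sqrt2}2\,\sigma_k\Bigr)^2
  \le\Bigl(\frac14+\frac{(1+\sqrt2)^2}{16}\Bigr)(m_k^2+4\sigma_k^2)
  \le\frac58\,(m_k^2+4\sigma_k^2).
\]
Put $\bar s=N^{-1}\bigl(\sum_{k=1}^N(m_k^2+4\sigma_k^2)\bigr)^{1/2}\ge s$. Then~\eqref{eq:chernoff} holds with $\varepsilon(t)=\exp(-4t^2/(5\bar s^2))$. With $L=\log(2/\delta)$, Parts~2 and~3 of Appendix~\ref{sec:proof-coverage} give
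\[
  |\alpha(\DN)-\alpha|\le\bar s\bigl(\sqrt{5L/4}+2\bigr)
\]
with probability at least $1-\delta$. The printed radius equals $\bar s\sqrt{8(L-\log12)}$. At $L=\log200$,
\[
  \sqrt{5L/4}+2<4.6<4.7<\sqrt{8(L-\log12)},
\]
and the right-hand side has the larger derivative in $L$. So the printed radius strictly exceeds our bound whenever $\delta\le1/100$, and~\eqref{eq:original} follows as in Part~4 of Appendix~\ref{sec:proof-coverage}. \qed

\end{document}
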